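# ACTIVE SET IDENTIFICATION FROM FUNCTION VALUES WITHOUT DIFFERENTIABILITY OR NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the constraints active at a solution of a linearly constrained problem with bounded level sets, including those with zero multipliers, can be identified in finitely many iterations from function values alone. Given any modulus of continuity, we construct a direct search method that does this for every objective having that modulus, locally and up to a constant. Its limit points are local minimizers with a common active set, and the working set eventually equals that set. No differentiability, strict complementarity, or error bound is assumed, but the method samples exhaustively, at a cost exponential in the dimension. The continuity hypothesis is sharp: identification is possible for a family of moduli if and only if a single modulus dominates the family. It is thus possible for all Hölder objectives and impossible for all continuous ones. Methods that only compare values fail even on infinitely differentiable objectives. When the objective is convex, or locally Lipschitz and definable in an o-minimal structure, a randomized local poll of polynomial cost can replace exhaustive sampling. Identification then holds almost surely, and the limit points are Karush–Kuhn–Tucker points.

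**Key words.** active sets, degeneracy, direct search, nonsmooth optimization, derivative-free methods, o-minimal structures

**AMS subject classifications.** 90C56, 90C30, 49J52, 65K05

## 1. Introduction.

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } Ax\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $f:\mathbb R^n\to\mathbb R$ is accessible only through its values. The question is whether an algorithm can settle, after finitely many iterations, on the exact set of constraints active at the points it approaches.

Lewis and Torczon [23] answered this question for continuously differentiable $f$ at nondegenerate solutions, building on work of Burke and Moré [5, 6]. Along a convergent sequence of unsuccessful iterates of generating set search, the set of nearby constraints eventually equals the active set of the limit, given strict complementarity and an independence condition [23, Theorem 3.4]. An auxiliary sequence of projected points dispenses with independence and captures every constraint with a positive multiplier [23, Theorem 3.8]. Constraints with zero multipliers can be missed.

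The later derivative-free results known to us retain both smoothness and strict complementarity. Brilli et al. [4] treat bounds, and Larson, Menickelly, and Zebiane [22] treat nonlinear inequalities. With derivatives, weakly active constraints can be identified when a residual controls the distance to the solution, as it does under second-order conditions or at isolated solutions of analytic problems [12, 24]. See [10] for recent work on degenerate convex problems. For nonsmooth objectives the standard theory assumes partial smoothness and a relative interior condition [16], and the manifolds it identifies need not exist [25].

We remove smoothness and nondegeneracy together. Assuming bounded level sets, we prove three results.

1. For each modulus of continuity, one direct search method with an exhaustive sampling step identifies the full active set for every objective with that modulus (Theorem 5.1). The exact identification conclusions of [23, Theorems 3.4 and 3.8] hold along the whole sequence of iterates, and all limit points are local minimizers. This covers every locally Lipschitz objective, hence every continuously differentiable one.
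2. For convex objectives, and for locally Lipschitz definable ones, a local search suffices, and the limit points are Karush–Kuhn–Tucker (KKT) points (Theorem 5.2). With randomization, the cost of reaching a given step length is polynomial in the dimension and in the reciprocal of that length.
3. A common modulus is necessary as well as sufficient, even for randomized methods. Moreover, no method that only compares function values identifies the active set for all $C^\infty$ objectives (Theorem 6.1 and Corollary 6.2).

Unlike the general results of [23], the first two require the algorithm to take part in identification. Section 3 explains why. The mechanism is to add the slack of a constraint to the objective. If the constraint is active at a minimizer, this raises its multiplier by one and leaves the optimal value unchanged. We therefore test a constraint by searching on the modified objective and comparing values. Other nonnegative functions can be tested in the same way, so the scheme also applies to nonlinear constraints and to the pieces of a maximum.

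Several ingredients are borrowed. Using a tolerance that vanishes more slowly than the error is the idea of [12]. The exhaustive step is a form of the covering step of [1]. The local poll combines Goldstein descent [15, 26], online learning of directions [8, 20], Gupal's differences (see [18]), and contraction toward an interior point [13]. The estimate for definable functions uses curve selection in the manner of [2, 19], and related estimates appear in [3, 21]. The impossibility proof is a diagonal argument in the tradition of [14], with a domination step as in [17].

Section 3 presents the identification scheme and a theorem that is independent of the search used. Section 4 supplies two searches, and Section 5 derives their identification properties. Section 6 proves the impossibility results.

## 2. Notation.

Let $\Omega=\{x\mid Ax\le b\}$ be nonempty, and scale the rows $a_i^T$ of $A$ to unit length. For $x\in\Omega$ put

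$$s_i(x)=b_i-a_i^Tx,\qquad I(x,\varepsilon)=\{i\mid s_i(x)\le\varepsilon\},\qquad \mathcal A(x)=I(x,0).$$

We call $I(x,\varepsilon)$ the *working set*. Let $N(x,\varepsilon)$ be the cone generated by $\{a_i\mid i\in I(x,\varepsilon)\}$, and let $T(x,\varepsilon)$ be its polar. If $d\in T(x,\varepsilon)$ and $\|d\|\le1$, then $x+\varepsilon d\in\Omega$. The projection of $v$ onto a closed convex cone $K$ is $[v]_K$, and

$$\|[v]_K\|=\max\{v^Td\mid d\in K,\ \|d\|\le1\}.$$

Closed balls are written $B(x,r)$. Level sets are always taken within $\Omega$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $C^\omega$ consists of the functions $\phi$ that satisfy $|\phi(x)-\phi(y)|\le C\omega(\|x-y\|)$ on each compact set, with $C$ depending on $\phi$ and the set. It contains all locally Lipschitz functions. The relation $\omega=O(\bar\omega)$ refers to behavior near $0$.

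For locally Lipschitz $\phi$, let $\partial\phi$ be the Clarke subdifferential [7]. A point $x\in\Omega$ is a *KKT point* of $\phi$ if $0\in\partial\phi(x)+N(x,0)$. Define

$$\partial_\delta\phi(x)=\operatorname{conv}\bigcup_{z\in B(x,\delta)}\partial\phi(z),\qquad \chi_\phi(x,\delta)=\min_{g\in\partial_\delta\phi(x)}\big\|[-g]_{T(x,\delta)}\big\|.$$

The set $\partial_\delta\phi(x)$ is compact and convex, and $\chi_\phi$ is nonincreasing in $\delta$. We call $x$ *$t$-stationary* for $\phi$ if $\chi_\phi(x,t^2)\le t$. Such a point is $t'$-stationary for all $t'\ge t$.

Fix an o-minimal structure on the real field [11]. A function is *definable* if its restriction to each closed ball is definable in that structure. With a suitable structure this includes real analytic functions, semialgebraic functions, and their finite maxima and compositions.

## 3. Results concerning active set identification.

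The general results of [23] apply to any feasible sequence $x_k\to x_\star$ with $\|[-\nabla f(x_k)]_{T(x_k,\varepsilon_k)}\|\le\eta_k$, where $\varepsilon_k,\eta_k\to0$. Two examples show the limits of this hypothesis.

First, no choice of radii repairs degeneracy. Let $\Omega=[0,\infty)$ and let $\varepsilon_k,\eta_k>0$ tend to zero. Choose $x_k$ strictly decreasing to $0$ with $x_k>\varepsilon_k$, and choose a convex $C^1$ function with $f'(x_k)=\min_{j\le k}\eta_j$. The hypothesis holds, yet every working set is empty and the constraint is active at the minimizer $0$.

Second, strict complementarity does not suffice without smoothness. Minimize $\max\{u^2,w\}$ subject to $w\ge0$. The multipliers at the origin fill $[0,1]$. The points $(u_k,u_k^2)$ with $u_k\downarrow0$ have subgradients $(2u_k,0)\to0$, but their working sets are empty if $\varepsilon_k<u_k^2$.

We therefore construct the sequence with identification in mind. Let $h_1,\dots,h_p$ be *test functions*, nonnegative on $\Omega$, with $p\ge\max\{m,1\}$ and $h_i=s_i$ for $i\le m$. For (1.1) the slacks are all that is needed. Put

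$$Z(x)=\{i\mid h_i(x)=0\},\qquad f_J=f+\sum_{i\in J}h_i\quad\text{for }J\subseteq\{1,\dots,p\}.$$

**Assumption 3.1.** *The functions $f,h_1,\dots,h_p$ are continuous on $\mathbb R^n$, $x_0\in\Omega$, and $X=\{x\in\Omega\mid f(x)\le f(x_0)+2\}$ is bounded.*

The scheme calls two subroutines. $\operatorname{Search}(\phi,y,\Delta)$ returns a point $z\in\Omega$ with $\phi(z)\le\phi(y)$. $\operatorname{Poll}(y,\Delta)$ either returns $y^+\in\Omega$ with $f(y^+)<f(y)-\Delta^2$ or fails.

> **Algorithm 3.1.**
>
> **Step 0. Initialization.** Choose $\Delta_0,\varepsilon\in(0,1]$. Set $J_0=\emptyset$ and $k=0$.
>
> **Step 1. Search.** Set $J=J_k$, $y=\operatorname{Search}(f_J,x_k,\Delta_k)$, and $v_k=f_J(y)$.
>
> **Step 2. Trials.** While some $i\notin J$ has $h_i(y)\le\varepsilon$, take an $i\notin J$ with $h_i(y)$ smallest and compute $z=\operatorname{Search}(f_{J\cup\{i\}},y,\Delta_k)$.
> - If $f_{J\cup\{i\}}(z)\le v_k+\Delta_k^2/4$, *accept* the trial: set $y=z$ and add $i$ to $J$.
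> - Otherwise *reject* it: set $\varepsilon=h_i(y)/2$.
>
> **Step 3. Poll.** If $f(y)<f_J(y)-\Delta_k^2$, set $y^+=y$. Otherwise call $\operatorname{Poll}(y,\Delta_k)$.
>
> **Step 4. Update.** If Step 3 produced $y^+$, the iteration is *successful*: set $x_{k+1}=y^+$, $J_{k+1}=\emptyset$, and $\Delta_{k+1}=\Delta_k$. Otherwise set $x_{k+1}=y$, $J_{k+1}=J$, and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ and return to Step 1.

Accepted trials may increase the objective, so we measure progress by $\Phi_k=f_{J_k}(x_k)+\Delta_k^2/2$.

**Lemma 3.2.** *Under Assumption 3.1, each iteration makes at most $p$ trials, and $\varepsilon$ remains positive. All iterates, and all starting points and results of searches, lie in $X$. Moreover,*

$$\Phi_{k+1}\le\Phi_k-\Delta_k^2/8.$$

*Consequently $\Delta_k\to0$, and $\Phi_k$, $f_{J_k}(x_k)$, and $v_k$ have a common finite limit $f_\star$.*

*Proof.* Throughout Step 2 we have $f_J(y)\le v_k+\Delta_k^2/4$. A trial therefore ends with a value at most $v_k+\Delta_k^2/4+h_i(y)$, and it can be rejected only if $h_i(y)>0$. Thus a rejection leaves $\varepsilon$ positive, at least halves it, and ends the loop by the choice of $i$. Each acceptance enlarges $J$, so there are at most $p$ trials.

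Step 1 gives $v_k\le\Phi_k-\Delta_k^2/2$. At a successful iteration $f(y^+)<f_J(y)-\Delta_k^2$, because $f\le f_J$ on $\Omega$. Hence

$$\Phi_{k+1}<v_k-\tfrac14\Delta_k^2\ \text{ if $k$ is successful},\qquad \Phi_{k+1}\le v_k+\tfrac38\Delta_k^2\ \text{ otherwise}. \tag{3.1}$$

The stated decrease follows in both cases. Every search starts at a value at most $\Phi_k+1\le f(x_0)+2$, which gives the inclusions in $X$. Since $\Phi_k\ge\min_Xf$, the sequence $\Phi_k$ converges and $\Delta_k\to0$. Finally, $\Phi_{k+1}-\frac38\Delta_k^2\le v_k\le\Phi_k$. ∎

We ask only one thing of the search: when it starts near the limiting value, it must finish accurately.

**Condition 3.3.** *Suppose that, for a fixed $J$ and all $k$ in an infinite set, the algorithm makes calls $z_k=\operatorname{Search}(f_J,y_k,\Delta_k)$ with $f_J(y_k)\to f_\star$. Then, along that set,*

$$\limsup\ \frac{f_J(z_k)-f_\star}{\Delta_k^2}\le0.$$

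As in [23], let $\hat x_k$ be the projection of $x_k$ onto $\{x\in\Omega\mid s_i(x)=0\text{ for }i\in I(x_k,\Delta_k)\}$, when this set is nonempty.

**Theorem 3.4.** *Suppose Assumption 3.1 and Condition 3.3 hold. There are a set $J_\star$ and a number $\varepsilon_\star>0$ such that the following hold for all sufficiently large $k$ and every limit point $x_\star$ of $\{x_k\}$.*

1. *Iteration $k$ is unsuccessful and makes no trial, and $J_k=J_\star$.*
2. *$h_i(x_k)\le4\Delta_k^2$ for $i\in J_\star$, and $h_i(x_k)>\varepsilon_\star$ for $i\notin J_\star$.*
3. *$Z(x_\star)=J_\star=\{i\mid h_i(x_k)\le\Delta_k\}$. In particular, $I(x_k,\Delta_k)=\mathcal A(x_\star)$.*
4. *The point $\hat x_k$ exists, $\|\hat x_k-x_k\|=O(\Delta_k^2)$, and $\mathcal A(\hat x_k)=\mathcal A(x_\star)$. If $x_\star$ is a vertex, then $\hat x_k=x_\star$.*

*Proof.* At a successful iteration, (3.1) and $\Phi_{k+1}\ge f_\star$ give $v_k>f_\star+\Delta_k^2/4$. If this happened infinitely often, it would happen infinitely often with the same $J_k$. Since $f_{J_k}(x_k)\to f_\star$, Condition 3.3 would fail for the searches in Step 1. So there are finitely many successful iterations.

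After the last of them the sets $J_k$ can only grow. They therefore become equal to some $J_\star$, and no further trial is accepted. From then on $x_{k+1}$ is the result of Step 1, so $v_{k+1}\le f_{J_\star}(x_{k+1})=v_k$. In particular, $v_k\ge f_\star$.

Suppose infinitely many trials are rejected. Then $\varepsilon\to0$, and infinitely many of these trials concern the same index $i$. Their starting values lie between $v_k$ and $v_k+\varepsilon$, and so tend to $f_\star$. By Condition 3.3 their final values are eventually at most

$$f_\star+\Delta_k^2/4\le v_k+\Delta_k^2/4.$$

They would then be accepted, a contradiction. This proves Part 1 and shows that $\varepsilon$ takes a final value $\varepsilon_\star>0$.

For large $k$, the exit from Step 2 gives $h_i(x_{k+1})>\varepsilon_\star$ for $i\notin J_\star$. The first test in Step 3 is not met, so $\sum_{i\in J_\star}h_i(x_{k+1})\le\Delta_k^2=4\Delta_{k+1}^2$. This is Part 2. Part 3 follows from continuity and from $4\Delta_k^2\le\Delta_k<\varepsilon_\star$ for large $k$.

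By Part 3, $\hat x_k$ is the projection onto a fixed face, which contains $x_\star$. Hoffman's error bound for linear systems bounds the distance to this face by a constant times $\sum_{i\in\mathcal A(x_\star)}s_i(x_k)=O(\Delta_k^2)$. The other slacks at $\hat x_k$ are at least $\varepsilon_\star-O(\Delta_k^2)>0$. If $x_\star$ is a vertex, the face is $\{x_\star\}$. This proves Part 4. ∎

The trial radius $\varepsilon$ thus stops at a positive value. In effect, the algorithm discovers a margin between the active and inactive constraints.

## 4. Direct search for nondifferentiable objectives.

We give two realizations of the subroutines.

### 4.1. The covering search.

Fix a modulus $\omega$ and a radius $r_0>0$, which may be arbitrarily small. Given $\phi$, $y$, and $\Delta$, choose $\mu>0$ with $\omega(\mu)\le\Delta^3$. Choose a finite subset of $\Omega\cap B(y,r_0)$ that contains $y$ and comes within distance $\mu$ of every point of $\Omega\cap B(y,r_0)$. The *covering search* returns a minimizer of $\phi$ over this finite set.

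The associated poll applies the covering search to $f$ and succeeds if the decrease exceeds $\Delta^2$. The constants in the definition of $C^\omega$ need not be known.

### 4.2. The local search.

Suppose $f$ and the $h_i$ are locally Lipschitz, and let $0<\delta\le\eta\le1$. A *local poll* of $\phi$ at $y$ with parameters $(\delta,\eta)$ tries finitely many directions in

$$D=\{d\in T(y,\delta)\mid\|d\|\le1\}.$$

It either returns a point $y+\delta d$ with $\phi(y+\delta d)<\phi(y)-\eta\delta$ or fails.

**Condition 4.1.** *There is $C\ge2$ such that all but finitely many failed local polls of the run satisfy $\chi_\phi(y,2\delta)\le C\eta$.*

When the gradients are locally Lipschitz, the generating sets of [23] satisfy this condition, by the proof of Theorem 4.2 there. Section 4.3 gives a poll for the nonsmooth case.

The *local search* $\operatorname{Search}(\phi,y,\Delta)$ repeats local polls with parameters $(\Delta^4,\Delta^2)$, moving to each point returned, until one fails. In Algorithm 3.1 it terminates, since it stays in $X$ and each move lowers $\phi$ by more than $\Delta^6$. Under Condition 4.1, and because $C^2\ge2$, the result is $C\Delta^2$-stationary for $\phi$ in all but finitely many calls. The associated $\operatorname{Poll}(y,\Delta)$ is one local poll of $f$ with parameters $(\Delta,\Delta)$.

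### 4.3. A poll of polynomial cost.

We describe the poll when $\Omega$ has nonempty interior. Otherwise one uses orthonormal coordinates on the affine hull of $\Omega$, which contains $y+T(y,\delta)$, and the proof is unchanged.

Fix a cube $Q=c+[-r,r]^n\subseteq\Omega$. For $q\in Q$, let $q^{i,\pm}$ be $q$ with its $i$th coordinate replaced by $c_i\pm r$. Put

$$\theta=\min\Big\{\frac12,\ \frac{\eta\delta}{\|y-c\|+r\sqrt n+\delta}\Big\},\qquad \pi(x,q)=(1-\theta)x+\theta q.$$

If $x\in\Omega\cap B(y,\delta)$, then $\pi(x,q)$ is feasible and lies within $\eta\delta$ of $x$.

Start from $d_0=0$. In round $j$, return $y+\delta d_j$ if it gives the required decrease. Otherwise draw $s\in[0,1]$ and $q\in Q$ uniformly and independently, put $x=y+s\delta d_j$, and compute

$$\tilde g_i=\frac{\phi(\pi(x,q^{i,+}))-\phi(\pi(x,q^{i,-}))}{2\theta r}\quad(1\le i\le n),\qquad d_{j+1}=P_D\Big(d_j-\frac\eta n\tilde g\Big), \tag{4.1}$$

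where $P_D$ is the projection onto $D$. The $\nu$th poll of the run fails after $\ell M$ rounds, where

$$M=\lceil2n/\eta^2\rceil,\qquad \ell=\lceil2\log_2(\nu+1)\rceil.$$

Each round uses at most $2n+1$ evaluations, all at feasible points.

**Proposition 4.2.** *Under Assumption 3.1, let $L$ be a Lipschitz constant for all the $f_J$ on $\{x\mid\operatorname{dist}(x,X)\le3\}$. With probability one, this poll satisfies Condition 4.1 with $C=(L+2)^2$.*

*Proof.* Condition on the history before the $\nu$th poll, and suppose $\chi_\phi(y,2\delta)>C\eta$. By the minimax theorem there is $d_\star\in T(y,2\delta)\subseteq T(y,\delta)$ with $\|d_\star\|\le1$ such that $g^Td_\star\le-C\eta$ for all $g\in\partial_{2\delta}\phi(y)$.

Suppose round $j$ gives no decrease, and let $\bar g$ be the conditional mean of $\tilde g$. Integrating over the $i$th coordinate of $q$ and using Fubini's theorem gives

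$$\bar g=\mathbb E_{s,q}\,\nabla\phi\big(\pi(y+s\delta d_j,q)\big),$$

where the gradient exists almost everywhere. The points involved lie in $B(y,2\delta)$, so $\bar g^Td_\star\le-C\eta$.

The function $F(x)=\mathbb E_q\,\phi(\pi(x,q))$ is continuously differentiable, with $\nabla F(x)=(1-\theta)\mathbb E_q\nabla\phi(\pi(x,q))$. It differs from $\phi$ by at most $L\eta\delta$ on $\Omega\cap B(y,\delta)$. Since $\phi(y+\delta d_j)\ge\phi(y)-\eta\delta$,

$$\bar g^Td_j=\frac{F(y+\delta d_j)-F(y)}{(1-\theta)\delta}\ge-(2+4L)\eta.$$

Hence $\bar g^T(d_j-d_\star)\ge(L^2+2)\eta$. Also $\|\tilde g\|^2\le nL^2$.

Put $V_j=\|d_j-d_\star\|^2\le4$. Because $P_D$ is nonexpansive and fixes $d_\star$, (4.1) yields

$$\mathbb E[V_{j+1}\mid\text{past}]\le V_j-\frac{2\eta^2}{n}(L^2+2)+\frac{\eta^2}{n}L^2\le V_j-\frac{4\eta^2}{n}.$$

Freeze $V_j$ at the first successful round, and sum over a block of $M$ rounds. If $P$ is the conditional probability that the whole block fails, we obtain $4\eta^2MP/n\le4$. Thus $P\le1/2$, whatever the state at the start of the block. The poll therefore fails with probability at most $2^{-\ell}\le(\nu+1)^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

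### 4.4. Stationarity results.

**Proposition 4.3.** *Let $\phi$ be locally Lipschitz. If $y_k\in\Omega$, $y_k\to\bar y$, $\delta_k\to0$, and $\chi_\phi(y_k,\delta_k)\to0$, then $\bar y$ is a KKT point of $\phi$.*

*Proof.* Let $g_k$ attain the minimum defining $\chi_\phi(y_k,\delta_k)$. For large $k$ we have $I(y_k,\delta_k)\subseteq\mathcal A(\bar y)$, so $T(\bar y,0)\subseteq T(y_k,\delta_k)$ and $[-g_k]_{T(\bar y,0)}\to0$. The map $\partial\phi$ is upper semicontinuous with compact convex values, so a subsequence of $g_k$ tends to some $g\in\partial\phi(\bar y)$. Then $-g\in N(\bar y,0)$. ∎

The next result converts stationarity into accuracy of values. No growth exponent or isolated solution is needed.

For definable functions we use two standard facts [11]. Definable families of nonempty sets have definable selections. A definable function of one variable is $C^1$ and monotone on some interval $(0,t_0]$. We also use the chain rule of [9, Theorem 5.8]: if $\phi$ is locally Lipschitz and definable and $y(\cdot)$ is a $C^1$ curve, then for almost every $t$,

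$$(\phi\circ y)'(t)=g^Ty'(t)\quad\text{for all }g\in\partial\phi(y(t)). \tag{4.2}$$

**Theorem 4.4.** *Let $\phi$ be convex, or locally Lipschitz and definable. Let $\{y_k\}\subset\Omega$ be bounded, with $y_k$ being $t_k$-stationary, $0<t_k\to0$, and $\limsup\phi(y_k)\le v\in\mathbb R$. Put $q_k=\max\{\phi(y_k)-v,0\}/t_k$. Then $q_k\to0$. If $\phi$ is definable and $t_{k+1}\le t_k/2$ for all $k$, then $\sum q_k<\infty$.*

*Proof.* Let $Y$ be the intersection of $\Omega$ with a closed ball containing the sequence. Suppose $y\in Y$ is $t$-stationary with $t\le1$. Carathéodory's theorem and the polar decomposition give

$$-\sum_{j=0}^n\mu_jg_j=e+\sum_{i\in I(y,t^2)}\lambda_ia_i,\qquad g_j\in\partial\phi(\zeta_j),\quad\|\zeta_j-y\|\le t^2,\quad\|e\|\le t, \tag{4.3}$$

where the $\mu_j$ are convex weights and $\lambda_i\ge0$. The $g_j$ are uniformly bounded. So are the $\lambda_i$, once we choose a representation using linearly independent rows.

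*The convex case.* It suffices to consider a subsequence with $y_k\to\bar y$, for which $\phi(\bar y)\le v$. Write (4.3) at $y_k$. The subgradient inequality at $\zeta_j$ and Lipschitz continuity give

$$\phi(y_k)-\phi(\bar y)\le-g_j^T(\bar y-y_k)+O(t_k^2).$$

Average over $j$, and note that $a_i^T(\bar y-y_k)\le s_i(y_k)\le t_k^2$ for $i\in I(y_k,t_k^2)$. This gives

$$\phi(y_k)-v\le t_k\|\bar y-y_k\|+O(t_k^2),$$

so $q_k\to0$.

*The definable case.* The set of values of $\phi$ at KKT points in $Y$ is finite. Otherwise, being definable, it would contain an interval. There would then be a $C^1$ curve of KKT points $y(u)$ with $\phi(y(u))=u$ and constant active set. The tangent $y'(u)$ would be orthogonal to $N(y(u),0)$, and (4.2) would give $1=0$.

Choose $\gamma>0$ so that $(v,v+\gamma]$ contains none of these values. For $0<t\le1$ define

$$\psi(t)=\sup\Big(\{0\}\cup\{\phi(y)-v\mid y\in Y\text{ is $t$-stationary},\ \phi(y)\le v+\gamma\}\Big).$$

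This function is definable and nondecreasing. Proposition 4.3 and the choice of $\gamma$ show that $\psi(t)\to0$ as $t\downarrow0$. We claim that, for some $t_0>0$,

$$\int_0^{t_0}\frac{\psi(t)}{t^2}\,dt<\infty. \tag{4.4}$$

This is clear if $\psi$ vanishes somewhere. Otherwise select definably a $t$-stationary point $y(t)\in Y$ with

$$\psi(t)/2\le\phi(y(t))-v\le\psi(t),$$

together with points $\zeta_j(t)$ as in (4.3). On some interval $(0,t_0]$ these curves and their compositions with $\phi$ are $C^1$, and $I(y(t),t^2)$ is a constant set $W$. The coordinates of $y(t)$ are bounded and may be assumed monotone, so $\int_0^{t_0}\|y'\|<\infty$.

If a definable function satisfies $u(t)=O(t^2)$, then $u'(t)=O(t)$. Indeed, $u'(t)/t$ has a limit in $[-\infty,\infty]$, and l'Hôpital's rule shows that this limit is finite. Apply this observation to the coordinates of $\zeta_j-y$, to $\phi(\zeta_j)-\phi(y)$, and to $s_i(y)$ for $i\in W$. Together with (4.2) it gives, for almost every small $t$,

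$$(\phi\circ y)'=g_j^T\zeta_j'+O(t)=g_j^Ty'+O(t),\qquad a_i^Ty'=O(t)\quad(i\in W).$$

Averaging over $j$ and using (4.3), we obtain $|(\phi\circ y)'(t)|\le t(\|y'(t)\|+C_1)$ almost everywhere, for some constant $C_1$. Since $\phi(y(t))\to v$,

$$\psi(t)\le2\int_0^t s\,(\|y'(s)\|+C_1)\,ds.$$

By Tonelli's theorem the integral in (4.4) is at most $2\int_0^{t_0}(\|y'\|+C_1)<\infty$. This proves the claim.

For large $k$, monotonicity of $\psi$ gives

$$q_k\le\frac{\psi(t_k)}{t_k}\le2\int_{t_k}^{2t_k}\frac{\psi(t)}{t^2}\,dt.$$

The right side tends to zero by (4.4). If $t_{k+1}\le t_k/2$, the intervals of integration do not overlap, so it is summable. ∎

## 5. Active set identification properties of direct search.

We now combine Sections 3 and 4. The first theorem assumes nothing about the data beyond a modulus of continuity.

**Theorem 5.1.** *Suppose Assumption 3.1 holds and $f,h_1,\dots,h_p\in C^\omega$. Run Algorithm 3.1 with the covering search and poll for $\omega$. Then all conclusions of Theorem 3.4 hold, and every limit point of $\{x_k\}$ is a local minimizer of (1.1).*

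*Proof.* Consider calls as in Condition 3.3. Every subsequence has a further subsequence along which $y_k\to\bar y\in X$, and $f_J(\bar y)=f_\star$. Eventually $\bar y\in B(y_k,r_0)$, so some sampled point lies within $\mu$ of $\bar y$. Hence $f_J(z_k)\le f_\star+O(\Delta_k^3)$. Thus Condition 3.3 holds and Theorem 3.4 applies.

For large $k$ the poll at $x_{k+1}$ fails, so

$$f(x)\ge f(x_{k+1})-\Delta_k^2-O(\Delta_k^3)\quad\text{for all }x\in\Omega\cap B(x_{k+1},r_0).$$

At a limit point $x_\star$ this gives $f(x)\ge f(x_\star)$ for all $x\in\Omega$ with $\|x-x_\star\|<r_0$. ∎

The covering search uses a number of points that is exponential in $n$. The second theorem avoids this for two large classes of problems.

**Theorem 5.2.** *Suppose Assumption 3.1 holds and that either*

(a) *$f,h_1,\dots,h_p$ are convex, or*

(b) *$f,h_1,\dots,h_p$ are locally Lipschitz and definable.*

*Run Algorithm 3.1 with the local search and poll. If Condition 4.1 holds, then all conclusions of Theorem 3.4 hold, and every limit point is a KKT point of (1.1). In case (b) the sequence $\{x_k\}$ converges.*

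*With the poll of Section 4.3 these statements hold with probability one. With that poll, for $0<\Delta\le1$, the iterations with $\Delta_k\ge\Delta$ evaluate the functions at*

$$O\big(n^2p\,\Gamma^2\Delta^{-12}\log(p\Gamma/\Delta)\big)$$

*points, where $\Gamma=f(x_0)+2-\min_Xf$ and the implied constant is absolute.*

*Proof.* Consider calls as in Condition 3.3. Eventually $z_k$ is $C\Delta_k^2$-stationary for $f_J$, and $\limsup f_J(z_k)\le f_\star$. Theorem 4.4 with $v=f_\star$ gives Condition 3.3, so Theorem 3.4 applies. For large $k$ the poll in Step 3 fails, whence $\chi_f(x_{k+1},2\Delta_k)\le C\Delta_k$. By Proposition 4.3, all limit points are KKT points.

In case (b), put $\phi=f_{J_\star}$. For large $k$, the point $x_{k+1}$ is obtained from $x_k$ by moves of length at most $\Delta_k^4$, each of which lowers $\phi$ by more than $\Delta_k^6$. Also $\phi(x_{k+1})=v_k\ge f_\star$. Therefore

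$$\|x_{k+1}-x_k\|\le\frac{\phi(x_k)-f_\star}{\Delta_k^2}.$$

The point $x_k$ is $t_k$-stationary for $\phi$ with $t_k=4C\Delta_k^2$, and $t_{k+1}=t_k/4$. By Theorem 4.4 these bounds are summable, so $\{x_k\}$ converges.

Proposition 4.2 gives the almost sure assertion. By Lemma 3.2, at most $8\Gamma\Delta^{-2}$ iterations have $\Delta_k\ge\Delta$. Each makes at most $p+1$ searches, of at most $\Gamma\Delta^{-6}+1$ polls each, and one further poll. The total is $\nu=O(p\Gamma^2\Delta^{-8})$ polls, each using $O(n^2\Delta^{-4}\log(\nu+1))$ points. ∎

This bound concerns the work needed to reach a given step length. It does not bound the iteration at which identification occurs, and we have not optimized its exponent.

### 5.1. Nonlinear constraints and other structure.

Suppose we minimize $f_0$ over $\Omega$ subject to further constraints $c_j(x)\le0$ that are known only through their values. For a penalty parameter $\sigma>0$, take

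$$f=f_0+\sigma\sum_j\max\{c_j,0\}.$$

Add the functions $|c_j|$ and $\sum_j\max\{c_j,0\}$ to the tests, and suppose Assumption 3.1 holds.

If the data lie in $C^\omega$, Theorem 5.1 applies. If they are locally Lipschitz and definable, Theorem 5.2(b) applies. In either case $J_k$ eventually records exactly which $c_j$ vanish at the limit points, and whether those points satisfy the nonlinear constraints. Feasibility itself is not guaranteed. A feasible limit point is a local minimizer of the constrained problem in the first case. In the second it is a KKT point, by the sum and maximum rules for Clarke subgradients [7]. No constraint qualification is used.

Under the same hypotheses on the data, the tests $f-f_j$ identify the active pieces of $f=\max_jf_j$. The singular values of a matrix variable likewise identify its rank at the limit.

## 6. Limits of identification from function values.

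We now show that the hypothesis of Theorem 5.1 cannot be removed.

By a *method* we mean any procedure, possibly randomized, that evaluates $f$ at a sequence of adaptively chosen points and announces an estimate $E_\nu$ of the active set after the $\nu$th evaluation. The points need not be feasible. A method is *comparison-based* if its choices and estimates depend only on the ordering of the observed values.

One constraint in the plane suffices. Let $\Omega=\{(u,w)\mid w\ge0\}$. Let $\mathcal F$ be the class of $C^\infty$ functions on $\mathbb R^2$ that have bounded level sets and exactly one KKT point $x_\star$.

**Theorem 6.1.** *Suppose that, for each $f\in\mathcal F$, a method almost surely announces $E_\nu=\mathcal A(x_\star)$ for all large $\nu$. Then the following hold.*

1. *There is a modulus $\bar\omega$, depending on the method, with the following property. For every modulus $\omega$ that is not $O(\bar\omega)$, there is $f\in C^\omega$ with bounded level sets on which the estimate almost surely changes infinitely often.*
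2. *The method is not comparison-based.*

*Proof.* Fix a smooth even function $\xi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. We construct smooth functions of the form

$$f(u,w)=G(u)+\rho(u,w)^2,\qquad\rho(u,w)=w-\sum_jd_j\,\alpha_j(u)\,\xi(w/d_j). \tag{6.1}$$

Here $G''>1$, $0<d_j\le1$, $0\le\alpha_j\le1$, the sum is finite, and at each $u$ at most one $\alpha_j$ is nonzero.

For $w\ge0$ we have $\partial_w\rho\ge1$, and $\rho(u,0)\le0$. The KKT condition in $w$ therefore forces $\rho=0$, and the condition in $u$ then forces $G'(u)=0$. So $f\in\mathcal F$. Its KKT point is the zero of $\rho$ in $\Omega$ that lies over the minimizer $c$ of $G$.

*The construction.* Start with $G(u)=u^2$, $\rho=w$, and the interval $U=\mathbb R$. Round $j=1,2,\dots$ uses a number $d_j=2^{-i_j}$, where $i_j\ge j$ is an integer. It consists of two moves, each with three parts.

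(i) Choose a time $\nu$, later than all those chosen before, and $0<\delta\le2^{-j}$ with $[c-\delta,c+\delta]\subset U$. Choose them so that, on the current function, the following event has probability at least $1-2^{-j}$: the estimate $E_\nu$ is correct, and none of the first $\nu$ evaluation points lies in

$$S=\{(u,w)\mid0<|u-c|<\delta\}.$$

This is possible by first taking $\nu$ large and then taking $\delta$ small.

(ii) Subtract $\kappa(u-c)\,\xi(3(u-c)/\delta)$ from $G$. Take $\kappa>0$ so small that $G''>1$ persists and the change has $C^j$ norm at most $2^{-j}$. Now $G'(c)<0<G'(c+\delta)$, so the new minimizer $c^+$ lies in $(c,c+\delta)$.

(iii) Choose a smooth $\beta:\mathbb R\to[0,1]$, supported in $(c,c+\delta)$ and equal to $1$ on an open interval $U^+\ni c^+$. In the first move of the round, subtract $d_j\beta(u)\xi(w/d_j)$ from $\rho$. In the second move, add this expression with the new $\beta$. Replace $(c,U)$ by $(c^+,U^+)$.

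The second bump is supported where the first equals $1$. Their difference $\alpha_j$ thus takes values in $[0,1]$ and vanishes on the interval where all later moves occur. So the form (6.1) is preserved. After the first move the KKT point is $(c,d_j)$, where the constraint is inactive. After the second it is $(c,0)$, where the constraint is active.

The functions $G$ converge with all derivatives to a smooth function with $G''\ge1$. The nested intervals shrink to its minimizer $c_\infty$, and every $\alpha_j$ vanishes there. The series in (6.1) converges uniformly, and the supports of its terms shrink to $x_\infty=(c_\infty,0)$. The limit function $f$ is therefore continuous, smooth away from $x_\infty$, and has bounded level sets.

The changes made during and after a move are confined to that move's set $S$. On the event in (i), the run on the limit function consequently agrees up to time $\nu$ with the run on the current function, using the same random choices. By the Borel–Cantelli lemma, the estimate for the limit function almost surely alternates infinitely often.

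*Part 1.* Fix all the choices above as functions of the integers $i_1,\dots,i_j$ used so far. Enumerate the possible histories $(i_1,\dots,i_{j-1})$, for all $j\ge1$, as $H_1,H_2,\dots$. Let $\Lambda(H_l,i)\ge1$ be a Lipschitz constant for the function $\alpha_j$ obtained by continuing $H_l$ with $i_j=i$.

Choose $\tau_i$ strictly decreasing to $0$, with $\tau_i\le1/\Lambda(H_l,i)$ for every $l\le i$ for which this is defined. Set

$$\bar\omega(s)=\sum_{i\ge1}2^{-i}\min\{1,s/\tau_{i+1}\}.$$

This is a modulus.

Suppose $\omega$ is not $O(\bar\omega)$. Then $\omega(\tau_i)\ge2^{-i}$ for infinitely many $i$. Otherwise we would have $\omega(s)<2^{-i}\le\bar\omega(s)$ on $[\tau_{i+1},\tau_i]$ for all large $i$. After any history $H_l$ we may therefore choose such an $i_j\ge\max\{l,j\}$. Writing $\Lambda_j=\Lambda(H_l,i_j)$, we then have $d_j\le\omega(1/\Lambda_j)$. Concavity and monotonicity of $\omega$ give

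$$d_j|\alpha_j(u)-\alpha_j(u')|\le\omega(1/\Lambda_j)\min\{1,\Lambda_j|u-u'|\}\le\omega(|u-u'|).$$

At most two of the $\alpha_j$ are nonzero at $u$ or $u'$, so

$$|\rho(u,w)-\rho(u',w)|\le2\omega(|u-u'|).$$

In the variable $w$, the function $\rho$ is Lipschitz with constant $1+\|\xi'\|_\infty$. Hence $f\in C^\omega$.

*Part 2.* Take $i_j=j$. The limit function attains its minimum over $\mathbb R^2$ at $x_\infty$. The argument following (6.1) shows that every other point of $\Omega$ has a larger value and is not a KKT point.

Let $\Psi_0(s)=se^{-1/s}$ for $s>0$ and $\Psi_0(s)=0$ otherwise. Each function $\Psi_0(f-f(x_\infty)-1/l)$, $l\ge1$, vanishes near $x_\infty$ and hence is smooth. Choose $\kappa_l>0$ so small that the series defining

$$\Psi(s)=\sum_{l\ge1}\kappa_l\Psi_0(s-1/l)\qquad\text{and}\qquad\tilde f=\Psi\big(f-f(x_\infty)\big)$$

converge locally uniformly with all derivatives. Then $\Psi$ is unbounded and $\Psi'>0$ on $(0,\infty)$. It follows that $\tilde f\in\mathcal F$ and that $\tilde f$ orders points exactly as $f$ does. A comparison-based method would alternate infinitely often on $\tilde f$, contrary to the hypothesis. ∎

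Theorems 5.1 and 6.1 together characterize the classes of this kind on which identification is possible.

**Corollary 6.2.** *For a nonempty family $\mathcal M$ of moduli, the following are equivalent.*

1. *There is a modulus $\bar\omega$ such that $\omega=O(\bar\omega)$ for all $\omega\in\mathcal M$.*
2. *For every nonempty polyhedron there is a method with the following property. For each $f\in\bigcup_{\omega\in\mathcal M}C^\omega$ with bounded level sets, its estimate is almost surely eventually constant and equal to the active set at a local minimizer.*

*Proof.* If Part 1 holds, each $C^\omega$ is contained in $C^{\bar\omega}$. Apply Theorem 5.1 with the estimate $I(x_k,\Delta_k)$. If Part 2 holds, the method for the half-plane satisfies the hypothesis of Theorem 6.1, because $\mathcal F\subset C^\omega$ for every $\omega$. The modulus supplied by that theorem must then dominate $\mathcal M$. ∎

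A countable family $\{\omega_l\}$ is dominated by $\sum_l2^{-l}\min\{1,\omega_l\}$, so one method serves for all locally Hölder objectives. No modulus $\bar\omega$ dominates $\sqrt{\bar\omega}$, so no method serves for all continuous objectives.

## 7. Conclusions.

For problems with bounded level sets, exact finite identification needs neither differentiability nor nondegeneracy. Among classes defined by moduli of continuity, it is possible from function values precisely when there is a common modulus. Comparisons alone do not suffice even for smooth objectives. For convex objectives and for locally Lipschitz definable ones, identification can be carried out by a feasible local direct search with polls of polynomial cost.

The results are asymptotic, and we have not tested the methods numerically. Two questions remain open here: how to bound the identification time in terms of a problem margin, and how much sampling is necessary outside the convex and definable classes.
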